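# OPTIMAL CERTIFIED STATE REUSE FOR SEQUENCES OF NONCONVEX TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust tensor sampling produces sequences of nonconvex tasks whose differences are bounded by value certificates. Stored solutions yield upper bounds on later solver work, but these bounds do not reveal how much work is necessary. We determine that amount for each individual certificate matrix above the resolution set by the stationarity tolerance. Up to universal constants, the oracle complexity is $\beta/\epsilon^2$ times the length of a shortest directed traveling salesman tour through the tasks, where $\beta$ bounds the curvature and the initial gaps, and moving backward in time requires a cold start. The lower bound covers all randomized solvers with unlimited memory. When tasks arrive one at a time, restarting from the best certified state attains the bound without knowledge of the future. For $m$ tasks with symmetric certificates, sequential arrival costs a factor $\Theta(\sqrt m)$ more than simultaneous access in the worst case. We also treat symmetric certificates below the resolution, unconstrained problems, and noisy gradients.

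## 1 INTRODUCTION

Many design problems must be solved repeatedly as their data change. In tensor sampling, each spectral band or calibration state gives a new nonconvex objective on the same budget polytope. Anonymous (2026) certify bounds on the differences between these objectives. Their method, VPM-RFW, uses the certificates to return a stored point, continue from one, or start cold.

Their analysis compares upper bounds for these actions, and they note that such a comparison does not establish a saving. It also leaves open whether a different use of memory could do much better. We therefore ask for the least work that any solver can guarantee, given the certificates and the order of arrival.

Two natural answers fail. The total variation between consecutive tasks is too large, because it ignores recurring regimes. The sum of the distances to the nearest earlier task is too small: Corollary 1 shows that it can underestimate the work by a factor of order $\sqrt m$. The correct quantity partitions the tasks into chronological chains. Each chain pays for one cold start and for the variation along it.

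The contributions are as follows.

1. **Complexity for each certificate matrix.** The optimal number of oracle calls is proportional to the cost of the cheapest chain partition, which is a directed tour length. Certificates may be asymmetric, and tasks may arrive singly or in groups.
2. **An optimal reuse rule.** For single arrivals, the value part of the VPM-RFW selection rule is optimal once it is combined with early stopping. This holds simultaneously for every monotone norm of the work per task.
3. **The price of sequential arrival.** For symmetric certificates and a common initial gap, the worst ratio of sequential to batch complexity is $\Theta(\sqrt m)$.
4. **Extensions.** We cover arbitrarily small symmetric certificates, up to a factor $O(\log m)$ and a constant change of tolerance. We also cover unconstrained and stochastic problems, and we realize the hard instances as robust sampling objectives.

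## 2 RELATED WORK

Frame potential methods choose a Kronecker sampling design for one instance (Ortiz-Jimenez et al., 2019; Li et al., 2026). The sequential robust model is due to Anonymous (2026), as is the ranking of stored states by their value plus a transfer certificate. Their bound charges each unscreened task for its entire certified gap to a global lower bound. We charge only the descent that takes place.

For one smooth task, Frank-Wolfe (FW) reaches gap $\epsilon$ in $O(\epsilon^{-2})$ steps (Lacoste-Julien, 2016). Carmon et al. (2020) prove the matching rate for unconstrained stationarity, using hidden random directions as in Woodworth & Srebro (2016). Arjevani et al. (2023) treat noisy gradients, and Buzaglo & Kornowski (2026) give a stochastic FW gap lower bound for zero-respecting methods. We borrow the hidden directions from this literature, and we take smooth progress indicators and Bernoulli masking from Arjevani et al. These works concern one objective. Independent copies of their hard functions violate small transfer certificates, so they cannot be combined directly.

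Besbes et al. (2015) measure drift by the uniform distance between consecutive losses, and Hazan et al. (2017) amortize gradient steps along a nonconvex sequence. The closest work on memory is Srinivas & Blum (2024). They model running time as the distance from an initial guess to the solution, compete with $k$ moving guesses within $O(k^4\log^2k)$, and relate their problem to $k$-server. Here the cost is derived from the oracle model, and the distances are between objectives. For single arrivals, our benchmark is an offline server problem with a fee per server, hence a minimum cost flow (Chrobak et al., 1991). For grouped arrivals, we use cost shares for traveling salesman games (Faigle et al., 1998) and the constant integrality gap for directed tours (Svensson et al., 2020; Traub & Vygen, 2022). We know of no earlier matching oracle bounds for a prescribed matrix of task differences.

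## 3 SEQUENCES OF CERTIFIED TASKS

### 3.1 Task model

A total budget polytope $\mathcal P\subset[0,1]^N$ fixes the sum of all coordinates and imposes a lower bound on the sum in each mode. Let $D>0$ be its diameter and let $x_0\in\mathcal P$ be the cold start. The robust sampling objective of Anonymous (2026) is

$$\max_{y\ge0,\ \mathbf 1^\top y=1}\Big\{\langle y,\widehat f_s(x)\rangle-\tfrac{\mu_s}2\|y-y_s^0\|^2:\ A_sy+B_sx-b_s\in\mathcal K\Big\},\tag{1}$$

where $\mathcal K$ is a closed convex cone and $\widehat f_s$ lists the relaxed frame potentials of the scenarios.

We subtract known lower bounds from the objectives and retain only smoothness and value certificates. An *instance* consists of $\mathcal P$, $x_0$, and functions $\Phi_1,\dots,\Phi_m$ such that, on $\mathcal P$,

$$\Phi_s\ge0,\qquad \nabla\Phi_s\text{ is }\beta/D^2\text{-Lipschitz},\qquad \Phi_s(x_0)\le V(0,s),\qquad \Phi_s-\Phi_i\le V(i,s).\tag{2}$$

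Write $\Delta_s=V(0,s)$. The entries of $V$ are nonnegative, $V(s,s)=0$, and

$$V(i,s)\le V(i,j)+V(j,s)\qquad(0\le i\le m,\ \ j,s\in[m]).\tag{3}$$

Condition (3) loses nothing, since replacing $V$ by its shortest path closure leaves the set of instances unchanged. Symmetry is not required. For example, tightening the constraint in (1) can only lower the objective, which gives a much better certificate in one direction.

The FW gap is $\mathcal G_s(x)=\max_{v\in\mathcal P}\langle\nabla\Phi_s(x),x-v\rangle$. A point *solves* task $s$ if its gap is at most $\epsilon$.

### 3.2 Rounds and oracle cost

Task $s$ arrives in round $\rho(s)$, where $\rho(1)\le\dots\le\rho(m)$. The *sequential* case is $\rho(s)=s$, and the *batch* case is $\rho\equiv1$.

One oracle call specifies a point $x\in\mathcal P$ and any task $s$ that has arrived. It returns $\Phi_s(x)$ and $\nabla\Phi_s(x)$. For (1), this corresponds to one inner solve. The solver must return a point $\bar x_s$ by the end of round $\rho(s)$. It knows $V$ and $\rho$ in advance and has unlimited memory and computation.

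Let $\mathsf N_\epsilon(V,\rho)$ be the least $M$ such that some randomized solver, on every instance in every dimension, makes at most $M$ calls and solves all tasks with probability at least $2/3$.

### 3.3 Chains and tours

For a list $\pi=(\pi_1,\dots,\pi_k)$ of distinct tasks, define

$$\ell(\pi)=\Delta_{\pi_1}+\sum_{a<k}V(\pi_a,\pi_{a+1}).$$

The list is a *chain* if its rounds are nondecreasing. Set

$$\mathrm{Tour}(V,\rho)=\min\Big\{\sum_{\pi\in\mathcal C}\ell(\pi):\ \mathcal C\text{ partitions }[m]\text{ into chains}\Big\}.$$

Equivalently, form a digraph on $\{0,\dots,m\}$. It has arcs $0\to s$ of cost $\Delta_s$, free arcs $s\to0$, and arcs $i\to s$ of cost $V(i,s)$ whenever $\rho(i)\le\rho(s)$. By (3), Tour is the length of a shortest closed walk through all vertices.

We also use the polytope of cost shares

$$\mathcal Q=\Big\{q\ge0:\ \sum_{s\in\pi}q_s\le\ell(\pi)\text{ for every chain }\pi\Big\}.$$

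**Example 1** (Recurring regimes). Let $m=k^2$ tasks cycle through $k$ regimes. Fix $\tau>0$ and take $\Delta_s=\Delta\ge m\tau$. Distinct tasks have certificate $\tau$ within a regime and $\Delta/k$ across regimes. In the batch case, visiting one regime after another gives $\mathrm{Tour}\le3\Delta$.

In the sequential case, a step within a regime advances time by at least $k$. A chain with $j$ changes of regime therefore has at most $k+j$ tasks, and its length is at least $(k+j)\Delta/k$. Hence $q_s=\Delta/k$ is a cost share, and $\mathrm{Tour}\ge k\Delta$.

## 4 BEST-CERTIFICATE FRANK-WOLFE

The method stores each returned point $\bar x_i$ with its value $h_i$. The cold start is entry $0$, with $\bar x_0=x_0$ and $h_0=0$. Unlike VPM-RFW, which runs a precomputed number of steps, it stops at the first point that solves the task.

**Algorithm 1** Best-Certificate Frank-Wolfe (BC-FW) for task $s$.

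1. Choose a stored index $i$ minimizing $h_i+V(i,s)$, and set $x\leftarrow\bar x_i$.
2. Call the oracle at $x$ and compute $v\in\arg\min_{v\in\mathcal P}\langle\nabla\Phi_s(x),v\rangle$.
3. If $\langle\nabla\Phi_s(x),x-v\rangle>\epsilon$, set $x\leftarrow x+(\epsilon/\beta)(v-x)$ and go to step 2.
4. Store $\bar x_s=x$ and $h_s=\Phi_s(x)$. Return $\bar x_s$.

Within a round, tasks are processed in an order compatible with an optimal chain partition. In the sequential case, there is no order to choose. The method then needs neither a tour nor the certificates of future tasks.

## 5 THEORETICAL ANALYSIS

### 5.1 Matching upper and lower bounds

Define the *resolution* $\tau=C_*\epsilon^2/\beta$, where $C_*\ge1$ is a sufficiently large universal constant. All constants in asymptotic notation are universal.

**Assumption 1.** *Every task satisfies $\tau\le\Delta_s\le\beta$.*

We call $V$ *resolved* if $V(i,s)\ge\tau$ for all $i\ne s$. At much smaller distances, one point can solve several tasks. Exact repetitions can simply be deleted, and Section 5.2 treats other small certificates.

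**Lemma 1.** *Let $\epsilon\le\beta$, and let $n_s$ be the number of calls that BC-FW makes on task $s$. Every subsequence $\pi$ of the processing order satisfies*

$$\sum_{s\in\pi}n_s\le|\pi|+\frac{2\beta}{\epsilon^2}\,\ell(\pi).$$

The main result shows that no solver improves on this accounting by more than a constant.

**Theorem 1.** *Under Assumption 1, for every resolved $V$ and every $\rho$,*

$$\mathsf N_\epsilon(V,\rho)=\Theta\Big(\frac{\beta}{\epsilon^2}\,\mathrm{Tour}(V,\rho)\Big).$$

*BC-FW attains the upper bound deterministically, with one linear minimization per call.*

In the sequential case, we can also describe how the work is distributed over the tasks.

**Theorem 2.** *Let Assumption 1 hold, let $V$ be resolved, and let $\rho(s)=s$.*

*(a) On every instance, the vector $(n_s)$ of BC-FW lies in $(1+2C_*)\mathcal Q/\tau$.*

*(b) For every $q\in\mathcal Q$, $M\ge1$, and $\delta\in(0,1)$, some distribution on instances has the following property. With probability at least $1-\delta$, any given solver limited to $M$ calls makes at least $q_s/\tau$ calls to each task $s$ that it solves.*

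Thus one rule is minimax optimal, up to a constant, for total work, peak work, and every other monotone norm of $(n_s)$.

**Corollary 1.** *Let Assumption 1 hold, with $V$ resolved and symmetric on $[m]$ and all $\Delta_s$ equal. The sequential complexity is at most $O(\sqrt m)$ times the batch complexity, and this order is attained. The sequential complexity can also exceed $\tau^{-1}\sum_s\min_{0\le i<s}V(i,s)$ by a factor $\Omega(\sqrt m)$.*

The difficulty in the lower bound is that a task may require a long descent while being uniformly close to a solved task. We give each task its own hidden coordinates and split its objective into two main parts. A large part rewards progress on the coordinates of all tasks. It is defined by a minimum over chains, which makes it respect every certificate, and it is flat in coordinates that have not been found. A part of size $O(\tau)$ belongs to the task alone and reveals its coordinates one at a time.

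### 5.2 Screening below the resolution

Suppose that $\omega(i,s)=\min\{V(i,s),\tau\}$ is symmetric on $[m]$. This includes all symmetric matrices and all resolved matrices. By (3), $\omega$ is a pseudometric.

Scan the tasks in order, and call $t$ an *anchor* if $\omega(i,t)=\tau$ for every earlier anchor $i$. Its *cell* is $\mathcal B_t=\{s:\omega(s,t)<\tau/2\}$, and the cells are disjoint. Let $r_t=\min_{s\in\mathcal B_t}\rho(s)$. An *anchor chain* is a list $\pi$ of distinct anchors with $r_{\pi_a}\le\rho(\pi_b)$ whenever $a<b$. Let $\mathrm{Tour}_{\mathcal A}$ be the least total length of a partition of the anchors into anchor chains. For resolved $V$, these definitions reduce to those of Section 3.3.

**Theorem 3.** *If Assumption 1 holds and $\omega$ is symmetric, then for a universal constant $C$,*

$$\mathsf N_{C\epsilon}(V,\rho)\le C\,\frac{\mathrm{Tour}_{\mathcal A}}{\tau},\qquad \mathsf N_\epsilon(V,\rho)\ge\frac{\mathrm{Tour}_{\mathcal A}}{(1+\ln m)\,\tau}.$$

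### 5.3 Other oracles and robust sampling objectives

**Theorem 4.** *(a) Consider (2) on $\mathbb R^n$ with $\Lambda$-Lipschitz gradients and target $\|\nabla\Phi_s\|\le\epsilon$. If all $\Delta_s$ and all off-diagonal certificates are at least $C_*\epsilon^2/\Lambda$, the dimension-free complexity is $\Theta(\Lambda\,\mathrm{Tour}/\epsilon^2)$.*

*(b) In the setting of Theorem 1, suppose that each call returns only a fresh unbiased gradient estimate with variance at most $\nu^2/D^2$. The complexity is $\Omega((1+\nu^2/\epsilon^2)\,\mathrm{Tour}/\tau)$, and this is attained within a factor $O(\log(2\,\mathrm{Tour}/\tau))$.*

**Proposition 1.** *The lower bounds in Theorems 1–3 hold for objectives that equal (1) up to an additive constant, with one mode, two scenarios, and a uniformly strictly feasible inner problem. They remain valid if each call also returns the exact inner primal-dual solution.*

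The cone in Proposition 1 is not polyhedral, and the solver accesses it only through inner solves.

## 6 DISCUSSION AND CONCLUSIONS

The work needed for a sequence of certified tasks is governed by a tour through those tasks. For single arrivals, one stored point and one value per task suffice. Learned retrieval, combinations of stored points, further calls to old tasks, and advance knowledge of the certificates improve the worst case by at most a constant factor.

The lower bounds use high dimension and oracle access. They do not restrict methods that exploit explicit sensing coefficients or additional gradient certificates. Smoothness is assumed, and the work inside an inner solve is not counted. For grouped arrivals, the processing order may depend on future certificates. We have not determined whether the logarithms in Theorems 3 and 4(b) are necessary.

## A UPPER BOUNDS

### A.1 Descent along chains

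*Proof of Lemma 1.* By smoothness, each update lowers $\Phi_s$ by at least

$$\frac\epsilon\beta\,\epsilon-\frac\beta2\Big(\frac\epsilon\beta\Big)^2=\frac{\epsilon^2}{2\beta}.$$

By (2) and the selection rule, the starting value is at most $h_i+V(i,s)$ for every stored $i$. Hence

$$n_s\le1+\frac{2\beta}{\epsilon^2}\big(h_i+V(i,s)-h_s\big).$$

For each $s\in\pi$, take $i$ to be its predecessor in $\pi$, or $0$ for the first task. The stored values telescope, and the last one is nonnegative. □

### A.2 Screening

*Proof of the upper bound in Theorem 3.* For each anchor $t$, choose a task $t'\in\mathcal B_t$ that arrives in round $r_t$. Fix an optimal partition into anchor chains. For each chain $\pi$, schedule $\pi_b'$ in round $\max_{a\le b}r_{\pi_a}$. These rounds are nondecreasing in $b$ and lie in $[r_{\pi_b},\rho(\pi_b)]$. Run BC-FW on the chosen tasks according to this schedule, respecting the order of each chain.

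Every anchor chain satisfies

$$\ell(\pi)\ge\tau|\pi|.\tag{4}$$

By (3), the list of chosen tasks has length at most $\ell(\pi)+\tau|\pi|\le2\ell(\pi)$. Lemma 1 bounds the number of calls by $(1+4C_*)\mathrm{Tour}_{\mathcal A}/\tau$.

Every task $s$ has an anchor $t\le s$ with $\omega(s,t)<\tau$. Return $x=\bar x_{t'}$ for $s$, which is available by round $\rho(s)$. The difference $d=\Phi_s-\Phi_{t'}$ satisfies $|d|\le3\tau/2$ and has a $2\beta/D^2$-Lipschitz gradient. For $v\in\mathcal P$ and $\gamma=\sqrt{\tau/\beta}\le1$,

$$\langle\nabla d(x),x-v\rangle\le\frac{d(x)-d(x+\gamma(v-x))}{\gamma}+\gamma\beta\le4\sqrt{\tau\beta}.$$

Therefore $\mathcal G_s(x)\le(1+4\sqrt{C_*})\epsilon$. □

## B TOURS AND COST SHARES

In Appendices B–D, Assumption 1 holds and $\omega$ is symmetric. "Chain" means anchor chain, and $\mathcal Q$ is defined from these chains and indexed by anchors.

We use the following theorem of Traub & Vygen (2022). Let a strongly connected digraph have nonnegative arc costs. Suppose that a nonnegative circulation sends at least one unit into every nonempty proper vertex set. Then some closed walk through all vertices costs at most $22$ times as much as the circulation.

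**Lemma 2.** *Let $W=\max_{q\in\mathcal Q}\sum_tq_t$. Then $\mathrm{Tour}_{\mathcal A}\le(1+\ln m)W$. If $V$ is resolved, then $\mathrm{Tour}\le22W$.*

*Proof.* Linear programming duality gives

$$W=\min\Big\{\sum_\pi a_\pi\ell(\pi):\ a\ge0,\ \ \sum_{\pi\ni t}a_\pi\ge1\text{ for every anchor }t\Big\}.$$

This is the relaxation of a weighted set cover problem on at most $m$ elements. Its integrality gap is at most $1+\ln m$ (Chvátal, 1979). A subsequence of a chain is a chain of no greater length, so a cover yields a partition of no greater cost.

For resolved $V$, send $a_\pi$ units around the cycle $0\to\pi_1\to\dots\to\pi_k\to0$ in the digraph of Section 3.3. The resulting circulation costs $W$. Every cut separates $0$ from some task $t$. The cycles through $t$ have total weight at least one and cross this cut in both directions. The quoted theorem now applies. □

## C THE HARD FUNCTIONS

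Fix $q\in\mathcal Q$. Give anchor $t$ a block of $k_t=1+\lfloor q_t/\tau\rfloor$ coordinates. Put $T=\sum_tk_t$ and $K=\max_s\Delta_s/\tau\ge1$. By (4),

$$\sum_{t\in\pi}k_t\le2\ell(\pi)/\tau\qquad\text{for every chain }\pi.\tag{5}$$

In particular, $k_t\le2K$. For $z\in\mathbb R^T$, write $z_t$ for block $t$ and $z_{t,j}$ for its entries.

### C.1 The chain envelope

Include the empty chain. For any task $s$, define

$$c_s(\varnothing)=\frac2\tau\Delta_s,\qquad c_s(\pi_1,\dots,\pi_k)=\frac2\tau\big(\ell(\pi)+V(\pi_k,s)\big).$$

Thus $c_s(\pi)$ is the scaled length of the walk from $0$ through $\pi$ to $s$.

Let $\mathcal Z$ be the polytope of pairs $(p,w)$, where $p$ is a probability distribution on chains and $0\le w_{t,j}\le\sum_{\pi\ni t}p_\pi$ for all $t,j$. For $u\in\mathbb R^T$, set

$$H_s(u)=\min_{(p,w)\in\mathcal Z}\Big\{\sum_\pi p_\pi c_s(\pi)+\tfrac12\|w\|^2-\langle w,u\rangle\Big\}.\tag{6}$$

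**Lemma 3.** *The minimizing $w=w^s(u)\in[0,1]^T$ is unique and 1-Lipschitz in $u$, and $\nabla H_s=-w^s$. For $u\in[0,1]^T$:*

*(a) $H_s(u)-H_i(u)\le2V(i,s)/\tau$.*

*(b) $\frac12\|w^s(u)\|^2\le H_s(u)\le2\Delta_s/\tau$.*

*(c) If $t$ is an anchor and $u_a=0$ for every anchor $a$ with $r_a>\rho(t)$, then block $t$ of $w^t(u)$ equals $u_t$.*

*Proof.* Minimizing first over $p$ shows that $-H_s$ is the convex conjugate of a closed 1-strongly convex function with compact domain. This gives the opening assertions.

(a) By (3), $c_s(\pi)\le c_i(\pi)+2V(i,s)/\tau$ for every $\pi$, and $\mathcal Z$ does not depend on the task.

(b) The empty chain with $w=0$ gives the upper bound. For any feasible pair, (5) gives

$$\langle w,u\rangle\le\sum_\pi p_\pi\sum_{t\in\pi}k_t\le\sum_\pi p_\pi c_s(\pi).$$

Substituting this into (6) gives the lower bound.

(c) Call $a$ *late* if $r_a>\rho(t)$, and let $(p,w)$ be optimal. Since $u$ vanishes on late blocks, so does $w$. Modify each chain by deleting its late anchors and then appending $t$ if it is absent. The result is a chain, because every remaining anchor $a$ has $r_a\le\rho(t)$. By (3) and $V(t,t)=0$, its cost $c_t$ has not increased.

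Let $p'$ be the resulting distribution. Then $(p',w)$ is feasible and hence optimal. Every chain in the support of $p'$ contains $t$, so $w_t$ may vary freely over $[0,1]^{k_t}$. Optimality forces $w_t=u_t$. □

### C.2 The bounded guide

Let $\sigma(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define

$$\psi(v)=\sigma\Big(\frac{v-1}5\Big),\quad \varphi(v)=\sigma\Big(\frac{v+3}6\Big)-\sigma(v-3),\quad \chi(v)=1-\sigma(v-4),\quad b(v)=\tfrac12(|v|-1)_+^2.$$

All four functions have Lipschitz derivatives. The first three take values in $[0,1]$, and their derivatives vanish for $|v|\ge6$. Direct calculation gives:

- $\psi=0$ on $(-\infty,1]$, $\ 0\le\psi'(v)\le(v-1)_+/4$, and $\psi\psi'\ge1/60$ on $[2,5]$.
- $\varphi=0$ on $[4,\infty)$ and $\varphi'\ge-3/2$ everywhere. Also $\varphi'\ge0$ on $(-\infty,3]$ and $\varphi'\ge5/36$ on $[-2,2]$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,4]$, and vanishes on $[5,\infty)$.

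For $v\in\mathbb R^k$, define the *guide*

$$g(v)=1-\sum_{j=1}^k\varphi(v_j)\Big[1-\sigma\Big(\sum_{i<j}\chi(v_i)^2\Big)\Big].$$

**Lemma 4.** *The guide takes values in $[0,1]$. Its gradient is bounded and Lipschitz, with constants independent of $k$. Moreover:*

*(a) On the set $\{v_j<4\}$, it depends only on $v_1,\dots,v_j$.*

*(b) If $v_i\ge5$ for all $i<j$, then $\partial_jg(v)\le-\varphi'(v_j)$.*

*Proof.* The function $a\mapsto1-\sigma(\|a\|^2)$ has gradient $-2\sigma'(\|a\|^2)a$. This gradient is supported in the unit ball and is bounded and Lipschitz uniformly in the dimension. Coordinatewise composition with $\chi$ and multiplication by $\varphi(v_j)$ preserve boundedness and Lipschitz continuity of the gradient, with universal constants.

The $j$th summand lies in $[0,1]$ and vanishes outside

$$O_j=\{v_j<4,\ v_i>4\text{ for all }i<j\}.$$

Being nonnegative, it also has zero gradient outside $O_j$. The sets $O_j$ are disjoint. Hence at most one summand contributes at any point, and at most two contribute to a difference of gradients. This proves the opening assertions.

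If $v_j<4$, then $\chi(v_j)=1$ and all later summands vanish, which proves (a). For (b), the $j$th summand has derivative $\varphi'(v_j)$ in $v_j$. Earlier summands do not depend on $v_j$, and later ones are nondecreasing in $v_j$. □

### C.3 Assembly

Let $\lambda=1/4000$ and $\alpha_t(s)=(1-2\omega(s,t)/\tau)_+$. The weight $\alpha_t(s)$ is positive exactly when $s\in\mathcal B_t$, and $\alpha_t(t)=1$. With $\psi$ applied coordinatewise, define

$$F_s(z)=H_s(\psi(z))+\frac1{200}\sum_t\alpha_t(s)\,g(z_t)+\lambda\sum_{t,j}b(z_{t,j}).\tag{7}$$

Each $F_s$ contains at most one guide.

**Lemma 5.** *There is a universal $C_0\ge1$ with the following properties.*

*(a) $F_s\ge0$, $\ \nabla F_s$ is $C_0$-Lipschitz, $\ F_s(0)\le3\Delta_s/\tau$, and $F_s-F_i\le3V(i,s)/\tau$.*

*(b) Let $t$ be an anchor. Suppose that some entry of $z_t$ is below $5$, and that $z_a\le1$ coordinatewise whenever $r_a>\rho(t)$. Then $\|\nabla F_t(z)\|\ge\lambda$.*

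*(c) $\langle\nabla F_s(z),z\rangle\ge-C_0\sqrt K\,\|\nabla F_s(z)\|$ for all $z$.*

*Proof.* (a) The first term of (7) has partial derivatives $-w^s_{t,j}(\psi(z))\,\psi'(z_{t,j})$. Its gradient is Lipschitz with a universal constant because $w^s$ is 1-Lipschitz with entries in $[0,1]$, and $\psi'$ is bounded and Lipschitz. Lemma 4 handles the guide, and $b'$ is 1-Lipschitz.

Nonnegativity and the bound at $0$ follow from Lemma 3(b) and $\Delta_s\ge\tau$. Since at most one $\alpha_t(s)$ is positive,

$$\sum_t\big(\alpha_t(s)-\alpha_t(i)\big)g(z_t)\le\max_t\big(\alpha_t(s)-\alpha_t(i)\big)_+\le\frac{2\omega(i,s)}\tau\le\frac{2V(i,s)}\tau.$$

Together with Lemma 3(a), this bounds $F_s-F_i$.

(b) Let $j$ be the first index with $v:=z_{t,j}<5$. Lemmas 3(c) and 4(b) give

$$\partial_{t,j}F_t(z)\le-\psi(v)\psi'(v)-\frac{\varphi'(v)}{200}+\lambda b'(v)\le
\begin{cases}-\lambda,&v\le-2,\\ -\frac1{1440}+\lambda,&-2\le v\le2,\\ -\frac1{60}+\frac3{400}+4\lambda,&2\le v<5.\end{cases}$$

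Each case is at most $-\lambda$.

(c) Let $I$ be the set of coordinates $e$ with $z_e\,\partial_eF_s(z)<0$. If $|z_e|\ge6$, then $\partial_eF_s=\lambda b'(z_e)$ has the sign of $z_e$. Thus $|z_e|<6$ on $I$.

The block of the guide in $F_s$, if there is one, has at most $2K$ coordinates. Every other coordinate satisfies

$$\partial_eF_s=-w_e^s\psi'(z_e)+\lambda b'(z_e).$$

Such a coordinate can lie in $I$ only if $z_e>1$. In that case $\partial_eF_s\ge(\lambda-w_e^s/4)(z_e-1)$, so membership in $I$ also requires $w_e^s>4\lambda$. Lemma 3(b) gives $\|w^s\|^2\le4K$. Therefore $|I|\le2K+K/(4\lambda^2)$, and Cauchy–Schwarz gives $\langle\nabla F_s,z\rangle\ge-6\sqrt{|I|}\,\|\nabla F_s\|$. □

## D THE ORACLE LOWER BOUND

**Theorem 5.** *For every $q\in\mathcal Q$, $M\ge1$, and $\delta\in(0,1)$, there is a finitely supported distribution on instances with the following property. For any solver making at most $M$ calls, with probability at least $1-\delta$, every anchor $t$ with $\mathcal G_t(\bar x_t)\le2\epsilon$ has received at least $k_t$ calls to tasks in $\mathcal B_t$.*

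*The instances satisfy (2) with $\beta$ and $V$ halved. They share one polytope, of dimension $O\big((T^4+\beta/\tau)\log(2(M+m)T/\delta)\big)$.*

### D.1 Embedding in a budget polytope

Let $\mathcal P=\{x\in[0,1]^{2n}:\mathbf 1^\top x=n\}$ and $x_0=\mathbf 1/2$, so that $D^2=2n$. Write $x=(x',x'')$ with halves in $\mathbb R^n$. The map $x\mapsto x'-x''$ sends $\mathcal P$ onto $[-1,1]^n$.

Let $E\in\{\pm1\}^{n\times T}$ have independent uniform entries. Call $E$ *regular* if, for every nonempty set of at most four columns, the entrywise product of those columns has average at most $1/(2T^2)$ in absolute value. By Hoeffding's inequality, regularity fails with probability at most $2T^4e^{-n/(8T^4)}$.

For regular $E$ and a unit vector $a$, put $m_k=n^{-1}\|Ea\|_k^k$. Expanding the powers and using $\|a\|_1\le\sqrt T$ gives $1/2\le m_2\le2$ and $m_4\le4$. Hölder's inequality gives $m_1\ge m_2^{3/2}m_4^{-1/2}\ge1/6$. Thus, for all $a$,

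$$\tfrac n2\|a\|^2\le\|Ea\|^2\le2n\|a\|^2,\qquad \|Ea\|_1\ge\tfrac n6\|a\|.\tag{8}$$

Set $\kappa=1/(48^2C_0^3)$, $\ \eta=\kappa\tau$, and $R=\sqrt{\beta/(16C_0\eta)}$. Define

$$z(x)=\frac RnE^\top(x'-x''),\qquad \Phi_s(x)=\eta F_s(z(x)).$$

For regular $E$, the Lipschitz constant of $\nabla\Phi_s$ is at most $4\eta C_0R^2/n=\beta/(2D^2)$. Since $\kappa\le1/6$, Lemma 5(a) gives the rest of (2) with $V$ halved.

Assumption 1 gives $R=12C_0\sqrt{\beta/\tau}\ge12C_0\sqrt K$. With $a=\nabla F_s(z(x))$, Lemma 5(c) and (8) yield

$$\mathcal G_s(x)=\eta\Big(\langle a,z(x)\rangle+\frac Rn\|Ea\|_1\Big)\ge\frac{\eta R}{12}\|a\|.$$

Whenever Lemma 5(b) applies at $z(x)$, it follows that

$$\mathcal G_t(x)\ge\frac{\lambda\eta R}{12}=\frac\lambda{48}\sqrt{\frac{\kappa C_*}{C_0}}\;\epsilon>2\epsilon,\tag{9}$$

provided that $C_*$ is large enough. The constants $C_0$ and $\kappa$ do not depend on $C_*$.

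### D.2 Information revealed by the oracle

*Proof of Theorem 5.* Fix the solver's random bits. Extend it arbitrarily to transcripts that no instance produces, keeping the limit of $M$ calls and all deadlines. For now, do not condition on regularity.

Consider a simulated run in which all columns of $E$ are initially hidden. A call to a task in $\mathcal B_t$ exposes the first hidden column of block $t$, if one remains. A call to a task outside all cells exposes nothing. The call is then answered with the columns that remain hidden replaced by zero.

In this run, each queried or returned point is determined by the columns exposed before it was chosen. The same is true of the choice of the next column to expose. The hidden columns therefore remain independent and uniform, conditionally on the past. For a chosen point $x$ and a column $e$ hidden at that time, Hoeffding's inequality gives

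$$\Pr\big(|z_e(x)|\ge1\big)\le2e^{-n/(2R^2)}.$$

Let $\mathcal E$ be the event that $|z_e(x)|<1$ for all such pairs. It fails with probability at most $2(M+m)Te^{-n/(2R^2)}$.

On $\mathcal E$, every simulated answer is correct. Indeed, $\psi$ and $b$ vanish on $(-1,1)$, so near the queried point the first and last terms of (7) do not depend on hidden coordinates. If a column has just been exposed, its coordinate is below $1$. By Lemma 4(a), the guide then does not depend on later coordinates of its block. If no column has just been exposed, either there is no guide or its whole block is already exposed. The simulated and true functions thus agree near the queried point. By induction, the two runs coincide on $\mathcal E$.

Suppose that $\mathcal E$ holds, $E$ is regular, and $\bar x_t$ is returned after fewer than $k_t$ calls to $\mathcal B_t$. The last column of block $t$ is hidden. So is every column of every block $a$ with $r_a>\rho(t)$, since no task of $\mathcal B_a$ has arrived. Lemma 5(b) applies, and (9) gives $\mathcal G_t(\bar x_t)>2\epsilon$.

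Choose $n$ so that both failure probabilities are at most $\delta/2$, and condition on regularity. Then $\mathcal E$ fails with probability at most $\delta$. Averaging over the solver's random bits completes the proof. □

### D.3 Proofs of the main results

*Proof of Theorems 1 and 3.* Choose $q\in\mathcal Q$ with $\sum_tq_t=W$, and take $\delta=1/3$. The cells are disjoint, so a solver with fewer than $T$ calls makes fewer than $k_t$ calls to some $\mathcal B_t$. By Theorem 5, it succeeds with probability at most $1/3$ on some instance. Hence $\mathsf N_\epsilon\ge T\ge W/\tau$, and Lemma 2 gives both lower bounds.

Summing Lemma 1 over an optimal partition and using (4) gives the upper bound $(1+2C_*)\mathrm{Tour}/\tau$ in Theorem 1. The upper bound in Theorem 3 was proved in Appendix A.2. □

*Proof of Theorem 2.* Every chain is a subsequence of the processing order. Lemma 1 and (4) therefore give (a). Part (b) is Theorem 5 with $\mathcal B_s=\{s\}$. □

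*Proof of Corollary 1.* Let $B\ge\Delta$ be the batch tour length. Traverse each optimal batch chain, and cut an arc whenever including it would make the current piece's total arc length exceed $B/\sqrt m$. This makes at most $\sqrt m$ cuts, so the cold starts of all pieces cost at most $B+\sqrt m\,\Delta$.

Sort each piece by arrival. By symmetry and (3), every step within a sorted piece costs at most $B/\sqrt m$. The sequential tour thus has length at most $3\sqrt m\,B$.

In Example 1, the sequential tour has length at least $\sqrt m\,\Delta$. Both the batch tour and $\sum_s\min_{0\le i<s}V(i,s)$ are at most $3\Delta$. Taking $\Delta=\beta$ and $\epsilon$ small enough meets all hypotheses. Theorem 1 converts these comparisons into the stated complexity bounds. □

## E OTHER ORACLES

*Proof of Theorem 4(a).* Gradient descent with step $1/\Lambda$ lowers the value by at least $\epsilon^2/(2\Lambda)$ until the target is met. The proof of Lemma 1 gives the upper bound.

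For the lower bound, put $\tau=C_*\epsilon^2/\Lambda$. Appendices B and C do not use the condition $\Delta_s\le\beta$. Take a regular $E$, and set $U=E/\sqrt n$ and $R=6C_0\sqrt K$. Define

$$f_s(x)=\big[1-\sigma(\|x\|/R-1)\big]F_s(U^\top x)+C_1\big(\|x\|-R/2\big)_+^2.$$

The value bounds of Lemma 5(a) carry over to $f_s$.

On $\|x\|\le2R$, we have $F_s=O(R^2)$. Since $F_s$ is smooth and nonnegative, $\|\nabla F_s\|\le\sqrt{2C_0F_s}=O(R)$ there. The cutoff has gradient $O(1/R)$ with Lipschitz constant $O(1/R^2)$. Hence the first term of $f_s$ has gradient $O(R)$ with Lipschitz constant $O(1)$. For a large universal $C_1$, we obtain $\|\nabla f_s\|\ge1$ on $\|x\|\ge R$, and $\nabla f_s$ has a universal Lipschitz constant $C_2$.

On $\|x\|\le R$, write $\nabla f_s=v+\theta x$, where $v=U\nabla F_s$ and $\theta\ge0$. If $\theta>0$, then $\|x\|\ge R/2$, so Lemma 5(c) and (8) give $\langle v,x\rangle\ge-\|v\|\|x\|/2$. In either case,

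$$\|\nabla f_s\|\ge\|v\|/2\ge\|\nabla F_s\|/3.$$

Answers at $\|x\|\ge2R$ do not depend on $E$. At all other points, a hidden coordinate of $U^\top x$ reaches magnitude $1$ with probability at most $2e^{-n/(8R^2)}$. The simulation in Appendix D.2 therefore applies. With high probability, reaching $\|\nabla f_t\|<\lambda/3$ takes $k_t$ calls to each task $t$.

Finally, set $\eta=\tau/3$ and $\Phi_s(x)=\eta f_s\big(x\sqrt{\Lambda/(C_2\eta)}\big)$. These functions form an instance. The gradient threshold becomes $(\lambda/3)\sqrt{C_*/(3C_2)}\,\epsilon$, which exceeds $\epsilon$ for large $C_*$. Lemma 2 completes the proof. □

*Proof of Theorem 4(b).* Use the instances of Appendix D with $\sum_tq_t=W$. The guide contributes at most $C_3\epsilon/D$ to $\|\nabla\Phi_s\|$ for a universal $C_3$, because $\eta R=O(\epsilon)$. Let $p=\min\{1,C_3^2\epsilon^2/\nu^2\}$. At each call, multiply this contribution by $\zeta/p$, where $\zeta$ is a fresh Bernoulli variable with mean $p$. The estimate is unbiased and has variance at most $\nu^2/D^2$.

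When $\zeta=0$, the answer contains no guide, and the simulation need not expose a column. On $\mathcal E$, solving all tasks therefore requires $T$ calls with $\zeta=1$. With at most $T/(10p)$ calls, this has probability at most $1/10$ by Markov's inequality. Taking $\delta=1/3$ proves the lower bound.

For the upper bound, start each task from the output of its predecessor in an optimal chain partition, or from $x_0$ if it has none. A geometric median of sample means estimates a gradient within $\epsilon/(4D)$, with failure probability $\delta'$, from $O((1+\nu^2/\epsilon^2)\log(1/\delta'))$ calls (Minsker, 2015). Stop when the estimated gap is at most $3\epsilon/4$. Otherwise take an FW step of size $\epsilon/(2\beta)$.

While all estimates are accurate, each returned point solves its task, and each step lowers the value by at least $\epsilon^2/(8\beta)$. Telescoping along the chains bounds the number of estimates by $m+8\beta\,\mathrm{Tour}/\epsilon^2=O(\mathrm{Tour}/\tau)$. Cap the run at this number and choose $\delta'$ by a union bound. □

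## F REALIZATION AS ROBUST SAMPLING

*Proof of Proposition 1.* Start from the finite family in Theorem 5. Its functions are defined on $\mathbb R^{2n}$ and have $\Lambda$-Lipschitz gradients, where $\Lambda=\beta/(4n)$.

*Sensing factors.* Take $2n$ groups of $d\ge2$ candidate rows. Every row in group $k$ equals $a^{1/4}e_k\in\mathbb R^{2n}$, where $a=\Lambda/d^2$. Both scenarios use these rows. The budget is $nd$, the sampling floor is $2n$, and the cold start is $\mathbf 1/2$. Let $Sx$ be the vector of group means. Then $S$ maps the new polytope onto the old one, $\|S\|^2=1/d$, and the new squared diameter is $2nd$.

For rows $u_i$, the relaxed frame potential is $\sum_i\|u_i\|^4x_i+\sum_{i\ne j}\langle u_i,u_j\rangle^2x_ix_j$. Here it equals

$$\Lambda\|Sx\|^2+e(x),\qquad e(x)=a\sum_ix_i(1-x_i).$$

*Coupling.* The function $\Gamma_s(v)=\Lambda\|v\|^2-\Phi_s(v)$ is $\Lambda$-strongly convex. Put $\vartheta_s=\sqrt{(A+\Gamma_s)/(4A)}$. Along any line, its second derivative has the sign of $2(A+\Gamma_s)\Gamma_s''-(\Gamma_s')^2$ almost everywhere. One sufficiently large $A$ therefore makes every $\vartheta_s$ in the family convex on $[-1,2]^{2n}$, with values in $[1/4,3/4]$.

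Let $\mathcal K_s$ be the closed convex cone generated by

$$\{(v,\theta,1):\ v\in[-1,2]^{2n},\ \vartheta_s(v)\le\theta\le2\},$$

and let $\mathcal K=\prod_s\mathcal K_s$. The affine coupling of task $s$ has $(Sx,y_2,1)$ in block $s$ and the interior point $(0,1,1)$ in every other block. It imposes exactly $y_2\ge\vartheta_s(Sx)$, and $y=(0,1)$ is strictly feasible uniformly in $x$.

With $y_s^0=(1,0)$ and $\mu_s=4A$, the regularizer equals $4Ay_2^2$. The maximizer has $y_2=\vartheta_s(Sx)$, so (1) equals

$$\Phi_s(Sx)+e(x)-A.$$

*Instance conditions.* Add back the constant $A$. The resulting function is nonnegative, and its gradient has Lipschitz constant at most $\Lambda/d+2a\le\beta/(2nd)$. Differences between tasks are unchanged. Choose $d$ so large that $2nda\le\min\{\epsilon,\tau\}$. Then $0\le e\le\Delta_s/4$, so (2) holds. The entries of $\nabla e$ have magnitude at most $a$, so $e$ changes each FW gap by at most $\epsilon$. A solution $x$ of the new task thus gives a point $Sx$ of gap at most $2\epsilon$ for the old task.

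*Primal-dual information.* The optimal $y$ is determined by $x$ and $\Phi_s(Sx)$. The multiplier vanishes outside block $s$. In that block, the boundary of the cone is differentiable at the active point. Stationarity in $y$ gives the unique multiplier

$$8A\vartheta_s\,\big(-\nabla\vartheta_s,\ 1,\ \langle\nabla\vartheta_s,Sx\rangle-\vartheta_s\big),$$

where all functions are evaluated at $Sx$. One call to the old oracle therefore simulates one call to the new oracle, including its primal-dual output. Theorem 5 gives the claimed lower bounds. □
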